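\documentclass[twoside,11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\diag}{\mathbf{diag}}

\begin{document}

\title{Identifying the Matching Cost via a Four-Cell Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the identifiability theorem of Li, Ye, Zhou and Zha, which says that a distance matrix is determined by its entropy-regularized optimal transport plan. Earlier proofs start from the diagonal scaling form of the plan and then eliminate the scaling factors. Ours moves mass among four cells and takes one derivative in one variable. The move is valid on the boundary of the transport polytope, so the proof needs neither a preliminary positivity estimate nor Lagrange multipliers. We also show that positivity of the marginals, which the original proof uses tacitly, is necessary. Finally, we obtain short proofs of the three error bounds that accompany the theorem, one of them with a better constant.
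\end{abstract}

\section{Introduction}\label{sec:intro}

Records of marriages, hires and school admissions show who was matched with whom, but not the costs that led to those matches. Inverse optimal transport treats such a record as an optimal transport plan and tries to recover the cost matrix. A recovered cost can be interpreted only if the plan determines it, so identifiability is the first question to settle.

\citet{li2019} answered this question for entropy-regularized transport: the map from costs to plans is not injective, but its restriction to distance matrices is. Their paper labels no statement as a theorem, and we take this result, their Proposition~1, as its main theorem. They also proved three lower bounds that describe how noisy data affect the fitted matching, the learned cost and later predictions. We reprove these too. Their two propositions on the numerical algorithm are outside our scope.

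The existing proofs of identifiability rest on the scaling form of the optimal plan,
\begin{equation}\label{eq:scaling}
\pi=\diag(\bs a)\exp(-\lambda C)\diag(\bs b),\qquad \bs a,\bs b>0,
\end{equation}
where the exponential is taken entrywise. Written out from the definition of the plan, the usual route has three stages:
\begin{itemize}
\item show that the minimizer has no zero entry, since the entropy is not differentiable at such an entry;
\item apply the Lagrange multiplier theorem, or convex duality, to obtain \eqref{eq:scaling};
\item eliminate $\bs a$ and $\bs b$, using the symmetry and the zero diagonal of $C$.
\end{itemize}

Our approach replaces these stages by one observation. If the matrix $[\pi_{ij}e^{\lambda C_{ij}}]$ has a nonzero $2\times2$ minor, then the objective decreases when mass moves from the diagonal of that minor with the larger product to the other diagonal. The larger product is nonzero, so \emph{the mass to be moved is always there}. Hence all these minors vanish at the optimum. Both the positivity of the plan and a formula for the cost can be read off from them.

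Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background} fixes notation. Section~\ref{sec:main} proves the theorem, Section~\ref{sec:errors} treats the error bounds, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Three lines of work are close to ours: identifiability of transport costs, matrix scaling, and local optimality conditions.

\subsection{Identifiability of the Cost}

\citet{li2019} compare the scaling forms of two costs that share a plan. They use symmetry to make the two resulting scaling vectors proportional, rescale them to be equal, and then inspect the diagonal. \citet{chiu2022} use \eqref{eq:scaling} to describe all costs compatible with a plan in terms of its cross ratios. The simplest proof of the theorem known to us is that of \citet[Proposition~3]{bao2025}, who treat general Bregman regularizers. They take the KKT conditions from a duality lemma (their Lemma~1) and eliminate the multipliers, arriving at the inversion formula \eqref{eq:inverse} below. In trade economics the same ratio underlies the index of \citet{head2001}.

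The formula is therefore known, and it follows quickly once \eqref{eq:scaling} is granted. What we simplify is the complete argument, starting from the minimization problem.

\subsection{Matrix Scaling}

The form \eqref{eq:scaling} links regularized transport \citep{cuturi2013} with the scaling theorem of \citet{sinkhorn1964}, whose many proofs are surveyed by \citet{idel2016}. A complete derivation in the transport setting is given by \citet{merigot2020}. They first exclude zero entries by estimating the objective at a mixture of the minimizer and the product coupling, and then introduce multipliers. By contrast, we make no such estimate, and \eqref{eq:scaling} is a by-product of our proof.

\subsection{Cyclical Invariance and Contingency Tables}

The four-cell move is classical in transportation problems and in the study of tables with fixed margins \citep[see, e.g.,][]{diaconis1998}. For positive plans, the identity in Lemma~\ref{lem:exchange} is the two-point case of the cyclical invariance of \citet{bernton2022}. They remark that for discrete marginals it arises as a first-order optimality condition, and this is the earlier idea closest to our argument. Setting a two-sided derivative to zero, however, presupposes that the plan is positive. Our addition is to make the variation one-sided and to let the sign of the minor choose its direction, which turns positivity into a consequence.

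The double centering in Section~\ref{sec:errors} is the standard way to extract the interaction term of a log-linear model \citep{bishop1975}.

\section{Background and Preliminaries}\label{sec:background}

Let $\Sigma_d$ be the set of probability vectors in $\Rbb^d$. For $\bs\mu\in\Sigma_m$ and $\bs\nu\in\Sigma_n$, the transport polytope is
\[
U(\bs\mu,\bs\nu)=\{\pi\in\Rbb_+^{m\times n}:\ \pi\bs1=\bs\mu,\ \pi^T\bs1=\bs\nu\}.
\]
The cone of distance matrices is
\[
\mathcal M^n=\{C\in\Rbb_+^{n\times n}:\ C_{ii}=0,\ C_{ij}=C_{ji},\ C_{ij}\le C_{ik}+C_{kj}\ \text{for all } i,j,k\}.
\]
We call a vector or matrix \emph{positive} if all its entries are positive.

Fix $\lambda>0$ and put $H(\pi)=-\sum_{i,j}\pi_{ij}(\log\pi_{ij}-1)$, with $0\log0=0$. The regularized optimal transport plan $\pi^\lambda(C,\bs\mu,\bs\nu)$ of a cost $C\in\Rbb^{m\times n}$ minimizes $\langle\pi,C\rangle-H(\pi)/\lambda$ over $U(\bs\mu,\bs\nu)$. Equivalently, it minimizes
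\[
J(\pi)=\sum_{i,j}\bigl(\lambda C_{ij}\pi_{ij}+\pi_{ij}\log\pi_{ij}-\pi_{ij}\bigr).
\]
There is exactly one minimizer, because $J$ is continuous and strictly convex, while $U(\bs\mu,\bs\nu)$ is compact, convex and contains $\bs\mu\bs\nu^T$. At $\pi_{ij}>0$, the $(i,j)$ summand of $J$ has derivative $\log(\pi_{ij}e^{\lambda C_{ij}})$.

\section{Identifying the Cost}\label{sec:main}

\subsection{Optimality via a Four-Cell Exchange}

The following lemma is the only property of the optimal plan that we need. It holds for every cost and all marginals.

\begin{lemma}\label{lem:exchange}
Let $\pi=\pi^\lambda(C,\bs\mu,\bs\nu)$ and $P_{ij}=\pi_{ij}e^{\lambda C_{ij}}$. For all rows $i,k$ and columns $j,l$,
\begin{equation}\label{eq:minor}
P_{ij}P_{kl}=P_{il}P_{kj}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. Swapping $j$ and $l$ if necessary, we have $P_{ij}P_{kl}>P_{il}P_{kj}\ge0$. Then $i\ne k$, $j\ne l$ and $\pi_{ij},\pi_{kl}>0$. Form $\pi(t)$ by subtracting $t$ from the cells $(i,j),(k,l)$ and adding $t$ to the cells $(i,l),(k,j)$, and define $P(t)$ from $\pi(t)$ in the same way as $P$. The marginals do not change. For all small $t>0$ the four cells are positive and the strict inequality between the products persists, so $\pi(t)$ is feasible and
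\[
\frac{d}{dt}J(\pi(t))=\log\frac{P_{il}(t)P_{kj}(t)}{P_{ij}(t)P_{kl}(t)}<0 .
\]
Since $J(\pi(t))$ is continuous at $t=0$, this contradicts the minimality of $\pi$.
\end{proof}

\subsection{Recovering a Distance Matrix}

We can now prove Proposition~1 of \citet{li2019}.

\begin{theorem}\label{thm:main}
For $\bs\mu\in\Sigma_m$ and $\bs\nu\in\Sigma_n$, the map $F(C)=\pi^\lambda(C,\bs\mu,\bs\nu)$ is not injective on $\Rbb^{m\times n}$. If $\bs\mu$ and $\bs\nu$ are positive, then so is $\pi=F(C)$. If in addition $m=n$, then $F$ is injective on $\mathcal M^n$, and every $C\in\mathcal M^n$ satisfies
\begin{equation}\label{eq:inverse}
C_{ij}=\frac1{2\lambda}\log\frac{\pi_{ii}\pi_{jj}}{\pi_{ij}\pi_{ji}} .
\end{equation}
\end{theorem}

\begin{proof}
Adding $1$ to every entry of $C$ adds the constant $\lambda$ to $J$, so $F$ is not injective.

Let the marginals be positive and fix $i,j$. Row $i$ contains an entry $\pi_{il}>0$ and column $j$ contains an entry $\pi_{kj}>0$, so \eqref{eq:minor} gives $\pi_{ij}>0$. For $C\in\mathcal M^n$, the instance $P_{ii}P_{jj}=P_{ij}P_{ji}$ of \eqref{eq:minor} reads $\pi_{ii}\pi_{jj}=\pi_{ij}\pi_{ji}e^{2\lambda C_{ij}}$. This is \eqref{eq:inverse}, so $\pi$ determines $C$.
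\end{proof}

The proof uses neither the triangle inequality nor the sign of the entries of $C$, so it covers all symmetric costs with zero diagonal. It also recovers the scaling form \eqref{eq:scaling} for positive marginals, since $P_{ij}=P_{i1}P_{1j}/P_{11}$.

\subsection{Marginals with Zero Entries}

\citet{li2019} state their proposition for $\bs\mu$ and $\bs\nu$ in the closed simplices. Their proof assumes positive marginals implicitly, through the positive vectors in \eqref{eq:scaling}. We lose nothing by making this assumption explicit, because injectivity fails in every other case.

\begin{proposition}\label{prop:zero}
If $\bs\mu,\bs\nu\in\Sigma_n$ and one of them has a zero entry, then $F$ is not injective on $\mathcal M^n$.
\end{proposition}

\begin{proof}
Suppose $\mu_r=0$ or $\nu_r=0$, which forces $n\ge2$. Let $\bs x$ be the $r$th standard basis vector and put $D_{ij}=|x_i-x_j|$. Then $D$ is a nonzero element of $\mathcal M^n$. Every $\pi\in U(\bs\mu,\bs\nu)$ has $\pi_{rr}=0$, so $\langle\pi,D\rangle=\mu_r+\nu_r$ does not depend on $\pi$. Hence, for every $C\in\mathcal M^n$, the distance matrices $C$ and $C+D$ have the same plan.
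\end{proof}

\section{Error Bounds for Noisy Data}\label{sec:errors}

We turn to the three lower bounds in Section~4.3 of \citet{li2019}. Nothing in this section is needed for Theorem~\ref{thm:main}. We write $\|\cdot\|_1$ for the sum of the absolute values of the entries and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Error in the Fitted Matching}

The first bound says that a plan fitted to wrong marginals stays away from the true plan. It is the inequality between the outer terms below, originally obtained by solving the KKT system of a quadratic program. The triangle inequality gives a stronger bound that does not deteriorate with $m$ and $n$.

\begin{proposition}\label{prop:marginal}
Let $\pi_0\in U(\bs\mu,\bs\nu)$ and $\pi_1\in U(\hat{\bs\mu},\hat{\bs\nu})$, and put $\Delta\bs\mu=\bs\mu-\hat{\bs\mu}$ and $\Delta\bs\nu=\bs\nu-\hat{\bs\nu}$. Then
\[
\|\pi_0-\pi_1\|_1\ \ge\ \max\{\|\Delta\bs\mu\|_1,\|\Delta\bs\nu\|_1\}\ \ge\ \sqrt{\frac{\|\Delta\bs\mu\|_1^2+\|\Delta\bs\nu\|_1^2}{mn}} .
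\]
\end{proposition}

\begin{proof}
The row sums of $\pi_0-\pi_1$ form $\Delta\bs\mu$ and its column sums form $\Delta\bs\nu$, so the triangle inequality gives the first bound. The second holds for $mn\ge2$ because the larger of two squares is at least their mean. For $mn=1$ all three terms vanish.
\end{proof}

\subsection{Error in the Learned Cost and the Predicted Matching}

Let $Q_d=I_d-\bs1\bs1^T/d$. The double centering of $M\in\Rbb^{m\times n}$ is $M^\circ=Q_mMQ_n$, that is,
\begin{equation}\label{eq:center}
M^\circ_{ij}=\frac1{mn}\sum_{k,l}\bigl(M_{ij}+M_{kl}-M_{il}-M_{kj}\bigr).
\end{equation}
Call $M$ \emph{additive} if $M=\bs a\bs1^T+\bs1\bs b^T$ for some vectors $\bs a,\bs b$. The other two bounds were originally stated with a Moore--Penrose inverse $A^+$. The next lemma translates between the two notations.

\begin{lemma}\label{lem:center}
The map $M\mapsto M^\circ$ is an orthogonal projection whose kernel is the space of additive matrices. Moreover,
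\[
\|M^\circ\|_F^2=\|M\|_F^2-\bs f^TA^+\bs f,
\quad\text{where}\quad
\bs f=\begin{bmatrix}M\bs1\\ M^T\bs1\end{bmatrix},\quad
A=\begin{bmatrix}nI_m&\bs1_m\bs1_n^T\\ \bs1_n\bs1_m^T&mI_n\end{bmatrix}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:center}. Both bounds now come from averaging \eqref{eq:minor} on a logarithmic scale.

\begin{proposition}\label{prop:cost}
Let $\pi_0,\pi_1$ be the regularized plans of $C_0,C_1\in\Rbb^{m\times n}$ for positive marginals, which may differ between the two plans. Put $\Delta C=C_0-C_1$ and $\Delta\log\pi=\log\pi_0-\log\pi_1$, with entrywise logarithms. Then
\begin{align}
\|\Delta C\|_F^2&\ge\lambda^{-2}\,\|(\Delta\log\pi)^\circ\|_F^2,\label{eq:cost}\\
\|\Delta\log\pi\|_F^2&\ge\lambda^{2}\,\|(\Delta C)^\circ\|_F^2.\label{eq:predict}
\end{align}
If $m,n\ge2$ and the entries of $\Delta\log\pi$ are independent, absolutely continuous random variables, the right side of \eqref{eq:cost} is almost surely positive. If $\Delta C$ is not additive, the right side of \eqref{eq:predict} is positive.
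\end{proposition}

\begin{proof}
Both plans are positive by Theorem~\ref{thm:main}. Take logarithms in \eqref{eq:minor} and average over $k,l$. By \eqref{eq:center}, this gives $(\log\pi_s+\lambda C_s)^\circ=0$ for $s=0,1$, and hence
\[
(\Delta\log\pi)^\circ=-\lambda(\Delta C)^\circ .
\]
An orthogonal projection does not increase the norm, so \eqref{eq:cost} and \eqref{eq:predict} follow.

By Lemma~\ref{lem:center}, $M^\circ=0$ only when $M$ is additive, which proves the last assertion. An additive $M$ satisfies $M_{11}=M_{12}+M_{21}-M_{22}$. For the random matrix $M=\Delta\log\pi$ this event has probability zero, because $M_{11}$ has no atoms and is independent of the other side.
\end{proof}

Take $C_0$ to be the true cost and $C_1$ the learned one. When $\pi_1$ is the empirical matching, \eqref{eq:cost} is the bound of \citet{li2019} on the learned cost. When the two plans share their marginals, \eqref{eq:predict} is their bound on the predicted matching. The condition $m,n\ge2$ is needed for strict positivity, since a matrix with one row or one column is always additive.

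\section{Conclusion}\label{sec:conclusion}

A one-sided exchange among four cells shows that all $2\times2$ minors of $[\pi_{ij}e^{\lambda C_{ij}}]$ vanish at the regularized optimum. This one identity gives the positivity of the plan, the identifiability of distance matrices, and the bounds on cost and prediction errors. Identifiability on $\mathcal M^n$ holds exactly when both marginals are positive.

\appendix

\section{Proof of Lemma~\ref{lem:center}}\label{app:center}

\begin{proof}
The matrices $Q_m$ and $Q_n$ are symmetric and idempotent, so $M\mapsto M^\circ$ is self-adjoint and idempotent for the Frobenius inner product. It annihilates additive matrices because $Q_d\bs1=\bs0$. By \eqref{eq:center}, $M-M^\circ$ is always additive, so the kernel contains nothing else.

Define $L(\bs a,\bs b)=\bs a\bs1^T+\bs1\bs b^T$. Its adjoint sends a matrix to its row and column sums, so $L^*M=\bs f$, $L^*M^\circ=\bs0$ and $L^*L=A$. Write $M-M^\circ=L\bs x$. Applying $L^*$ gives $\bs f=A\bs x$. Since $A$ is symmetric and $AA^+A=A$,
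\[
\bs f^TA^+\bs f=\bs x^TA\bs x=\|M-M^\circ\|_F^2=\|M\|_F^2-\|M^\circ\|_F^2 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bao et~al.(2025)]{bao2025}
C.~Bao, Z.~Li, and Y.~Yang.
Well-posedness and efficient algorithms for inverse optimal transport with Bregman regularization.
arXiv:2510.03803, 2025.

\bibitem[Bernton et~al.(2022)]{bernton2022}
E.~Bernton, P.~Ghosal, and M.~Nutz.
Entropic optimal transport: geometry and large deviations.
\emph{Duke Mathematical Journal}, 171, 2022. arXiv:2102.04397.

\bibitem[Bishop et~al.(1975)]{bishop1975}
Y.~M.~M. Bishop, S.~E. Fienberg, and P.~W. Holland.
\emph{Discrete Multivariate Analysis: Theory and Practice}.
MIT Press, 1975.

\bibitem[Chiu et~al.(2022)]{chiu2022}
W.-T. Chiu, P.~Wang, and P.~Shafto.
Discrete probabilistic inverse optimal transport.
In \emph{International Conference on Machine Learning}, 2022. arXiv:2112.09754.

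\bibitem[Cuturi(2013)]{cuturi2013}
M.~Cuturi.
Sinkhorn distances: lightspeed computation of optimal transport.
In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem[Diaconis and Sturmfels(1998)]{diaconis1998}
P.~Diaconis and B.~Sturmfels.
Algebraic algorithms for sampling from conditional distributions.
\emph{Annals of Statistics}, 26:363--397, 1998.

\bibitem[Head and Ries(2001)]{head2001}
K.~Head and J.~Ries.
Increasing returns versus national product differentiation as an explanation for the pattern of U.S.--Canada trade.
\emph{American Economic Review}, 91:858--876, 2001.

\bibitem[Idel(2016)]{idel2016}
M.~Idel.
A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps.
arXiv:1609.06349, 2016.

\bibitem[Li et~al.(2019)]{li2019}
R.~Li, X.~Ye, H.~Zhou, and H.~Zha.
Learning to match via inverse optimal transport.
\emph{Journal of Machine Learning Research}, 20, 2019. arXiv:1802.03644.

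\bibitem[M\'erigot and Thibert(2020)]{merigot2020}
Q.~M\'erigot and B.~Thibert.
Optimal transport: discretization and algorithms.
arXiv:2003.00855, 2020.

\bibitem[Sinkhorn(1964)]{sinkhorn1964}
R.~Sinkhorn.
A relationship between arbitrary positive matrices and doubly stochastic matrices.
\emph{Annals of Mathematical Statistics}, 35:876--879, 1964.

\end{thebibliography}

\end{document}
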